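\documentclass[final,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}
\begin{frontmatter}

\title{Asymptotically optimal damping factors that create no new extrema\\
in the Jacobi kernel polynomial method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The kernel polynomial method with $N$ Jacobi moments is considered under a requirement stronger than non-negativity: if the density divided by the Jacobi weight has at most $m$ turning points, their number must not grow. The problem is solved to leading order as $N\to\infty$, for fixed $m\ge1$ and fixed $\alpha,\beta>-1$. The least squared resolution is asymptotic to $m/\lambda^2$ with $\lambda=\pi N/(2\ln N)$, whatever the values of $\alpha$ and $\beta$. The damping factors of every such method whose resolution tends to zero are shown to obey $|g_n|\le(1+n^2/\lambda^2)^{-m}+o(1)$, uniformly in $n$. Every asymptotically optimal method attains this envelope for all $n$ at once. Explicit damping factors are given that come arbitrarily close to the optimum for sufficiently large $N$.
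\end{abstract}

\begin{keyword}
Kernel polynomial method \sep Jacobi polynomials \sep damping factors \sep total positivity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Much of the physics of a large linear system is read from the peaks of its density of states (DOS). When the matrix is too large to be diagonalized, the DOS is commonly reconstructed from $N$ polynomial moments by the kernel polynomial method (KPM)~\cite{Silver,Weisse}. Truncation of the series produces Gibbs oscillations, so the moments are multiplied by damping factors $g_n$. The standard choice is the non-negative kernel of best resolution. For Chebyshev polynomials this is the Jackson kernel~\cite{Weisse}, whose error constants were recently revisited in~\cite{Shah}.

Other orthogonal polynomials can be better adapted to the spectrum~\cite{Chen,RB}. Raikov and Beltukov~\cite{RB} used Gasper's product formula~\cite{Gasper} to find the optimal non-negative kernel for Jacobi polynomials, in a range of parameters that contains $\alpha\ge\beta\ge-1/2$. Its squared resolution is asymptotic to $j_{\alpha,1}^2/((\alpha+1)N^2)$, where $j_{\alpha,1}$ is the first positive zero of the Bessel function $J_\alpha$.

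This kernel is non-negative, but it still oscillates. Its section $K(x,1)$ has about $N/2$ double zeros, so a single spectral line at the edge acquires about $N/2$ side peaks. One may therefore ask for the best damping factors that add no extrema to any density having at most $m$ of them.

The two ends of this problem belong to classical subjects. Monotonicity ($m=0$) can be preserved at the Jackson rate $1/N$~\cite{LZ}. With no bound on $m$, one is led to the de la Vall\'ee Poussin means~\cite{PS} and to their Jacobi analogue, the Bernstein--Durrmeyer operators~\cite{BX}. These resolve only the scale $N^{-1/2}$, and the Bernstein operators have a related extremal property~\cite{BD}. For $m=1$, the admissible convolution kernels were characterized on the line in~\cite{Ibragimov} and on the circle in~\cite{RS}, without a constraint on the degree. Comonotone approximation attains the Jackson rate~\cite{Newman}, but there the construction depends on the positions of the turning points. We have not found the optimal constant or the optimal damping function for a finite $m\ge1$ in the literature.

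In this paper we determine both, for fixed $m$ and $N\to\infty$. Gasper's formula is not needed for this, and all $\alpha,\beta>-1$ are covered. In Section~\ref{sec:kpm} we state the result and reduce it to total positivity. In Section~\ref{sec:kernel} we construct the damping factors and find their resolution. In Section~\ref{sec:asymp} we prove that they cannot be improved and that the optimal damping function is unique. Section~\ref{sec:special} treats $m=0$ and $m=\infty$ for comparison, and Section~\ref{sec:examples} gives examples.

\section{The Kernel Polynomial Method}
\label{sec:kpm}

\subsection{Jacobi kernels}

Let $\alpha,\beta>-1$ and $w(x)=(1-x)^\alpha(1+x)^\beta$. Let $p_n$ be the orthonormal Jacobi polynomials and $r_n=p_n/p_n(1)$. We put
\begin{equation}
\gamma=\frac{\alpha+\beta+1}{2},\qquad \nu_n=n+\gamma,\qquad \ell_n=\nu_n^2-\gamma^2 .
\end{equation}
The self-adjoint operator $A$ on $L^2(w)$ with $Ap_n=\nu_n^2p_n$ acts as $Af=-w^{-1}((1-x^2)wf')'+\gamma^2f$.

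Real damping factors with $g_0=1$ and $g_n=0$ for $n\ge N$ define
\begin{equation}
K(x,y)=\sum_{n=0}^{N-1}g_np_n(x)p_n(y),\qquad Tf(x)=\int_{-1}^1K(x,y)f(y)w(y)\,dy .
\end{equation}
The KPM approximation of a density $\rho$ is given by $\rho_{\textsc{kpm}}/w=T(\rho/w)$. As in~\cite{RB}, the squared resolution is
\begin{equation}
Q=\frac{\iint(x-y)^2K(x,y)w(x)w(y)\,dx\,dy}{2\int(1-x^2)w(x)\,dx}=\frac{1-g_1}{\alpha+\beta+2}.
\end{equation}

A superscript $+$ marks objects with the parameters $(\alpha+1,\beta+1)$. We have $p_n'=\sqrt{\ell_n}\,p^+_{n-1}$ and $r_n'(1)=\ell_n/(2\alpha+2)$. Hence the kernel $K^+(x,y)=\sum_ng_{n+1}p_n^+(x)p_n^+(y)$ and its operator $T^+$ on $L^2(w^+)$ satisfy
\begin{equation}\label{eq:plus}
(Tf)'=T^+f',\qquad \partial_xK(x,1)=2(\alpha+1)K^+(x,1).
\end{equation}

The reflection $x\to-x$ exchanges $\alpha$ and $\beta$ without changing $g_n$ or $Q$, so we assume $\alpha\ge\beta$. Then $|r_n^+|\le1$ on $[-1,1]$ \cite[Theorem 7.32.1]{Szego}, and therefore $1-r_n(x)\le r_n'(1)(1-x)$. We also have
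\begin{equation}\label{eq:edge}
g_n=\int_{-1}^1r_n(x)K(x,1)w(x)\,dx,\qquad 2(\alpha+1)Q=\int_{-1}^1(1-x)K(x,1)w(x)\,dx .
\end{equation}
If $K\ge0$, then $T$ is an averaging operator, and we obtain
\begin{equation}\label{eq:gQ}
|g_n|\le1,\qquad 1-g_n\le\ell_nQ .
\end{equation}

\subsection{Faithful kernels}

Let $S(h)$ be the number of sign changes of $h$ in $(-1,1)$, so that $S(f')$ counts the turning points of $f$. We call $K$ \emph{faithful of order $m$} if $K\ge0$ and
\begin{equation}
S\bigl((Tf)'\bigr)\le S(f')\quad\text{for all } f\in C^1[-1,1]\text{ with }S(f')\le m .
\end{equation}
Since $T1=1$, it makes no difference if only positive $f$ are allowed. Let $Q_m(N)$ be the infimum of $Q$ over these kernels. Throughout the paper
\begin{equation}
\lambda=\frac{\pi N}{2\ln N},
\end{equation}
and $\simeq$ means that the ratio of the two sides tends to one.

\begin{theorem}
Fix $\alpha,\beta>-1$ and an integer $m\ge1$, and let $N\to\infty$.
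\begin{enumerate}
\item[(a)] The optimal squared resolution is
\begin{equation}
Q_m(N)\simeq\frac m{\lambda^2}=\frac{4m}{\pi^2}\,\frac{\ln^2N}{N^2}.
\end{equation}
\item[(b)] Every sequence of kernels faithful of order $m$ with $Q\to0$ satisfies, uniformly in $n$,
\begin{equation}
|g_n|\le\Bigl(1+\frac{n^2}{\lambda^2}\Bigr)^{-m}+o(1).
\end{equation}
\item[(c)] Every sequence of kernels faithful of order $m$ with $Q\simeq m/\lambda^2$ satisfies, uniformly in $n$,
\begin{equation}
g_n=\Bigl(1+\frac{n^2}{\lambda^2}\Bigr)^{-m}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Total positivity}
\label{sec:tp}

A kernel $F$ is $\TP_k$ if $\det[F(x_i,y_j)]_{i,j=1}^l\ge0$ for all $l\le k$ and all increasing tuples $\mathbf x,\mathbf y$. We write $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$ and
\begin{equation}
W_l[F]=\det\bigl[\partial_x^i\partial_y^jF\bigr]_{i,j=0}^{l-1},\qquad W_0[F]=1 .
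\end{equation}
Three standard facts are used \cite[Chapters 1, 2 and 5]{Karlin}. The minors of a composition of kernels are given by the Cauchy--Binet formula. A smooth kernel with $W_l>0$ on a rectangle for all $l\le k$ is $\TP_k$ there. A $\TP_{m+1}$ kernel does not increase the number of sign changes of a function that has at most $m$ of them. By the last fact and Eq.~\eqref{eq:plus}, $K$ is faithful of order $m$ whenever $K\ge0$ and $K^+$ is $\TP_{m+1}$.

Conversely, let $K$ be faithful of order $m$, let $l\le m+1$, and fix $y_1<\dots<y_l$. A combination of point masses at the $y_j$ is a limit of continuous functions with at most $l-1$ sign changes. Hence every combination of the functions $K^+(\cdot,y_j)$ has at most $l-1$ sign changes. These functions are thus linearly dependent or span a weak Chebyshev space, and in either case $\det[K^+(x_i,y_j)]$ does not change sign on increasing tuples $\mathbf x$~\cite{JK}. Moreover,
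\begin{equation}\label{eq:sign}
\int_{x_1<\dots<x_l}\det[K^+(x_i,y_j)]\,\Delta(\mathbf x)\prod_iw^+(x_i)\,d\mathbf x=g_1\cdots g_l\,\Delta(\mathbf y).
\end{equation}
So the minors of order $l$ have the weak sign of $g_1\cdots g_l$, and they vanish if this product is zero. By Eq.~\eqref{eq:gQ}, $K^+$ is $\TP_{m+1}$ as soon as $Q<1/\ell_{m+1}$.

We shall also need the Bernstein--Durrmeyer kernel
\begin{equation}
D_M(x,y)=\sum_{j=0}^M\frac{b_j(x)b_j(y)}{\int b_jw\,dx},\qquad b_j(x)=(1+x)^j(1-x)^{M-j}.
\end{equation}
Its damping factors are~\cite{BX}
\begin{equation}\label{eq:dn}
d_n=\prod_{j=0}^{n-1}\frac{M-j}{M+j+\alpha+\beta+2}.
\end{equation}
Up to a common positive factor, the $b_j$ are powers of $(1+x)/(1-x)$. Therefore $D_M$ is totally positive, and $\det[\partial_x^{i-1}D_M(x,y_j)]_{i,j=1}^l>0$ for $l\le M+1$ and interior points $x$, $y_1<\dots<y_l$.

\section{Nearly optimal faithful kernel}
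\label{sec:kernel}

\subsection{Damping factors}

Put $k=m+1$. Fix $0<\tau\le1$ and $0<u_1<\dots<u_k<u_*<1$, and let
\begin{equation}
c_j=\prod_{i\ne j}\frac{u_*-u_i}{u_j-u_i}.
\end{equation}
We take $u_*$ so close to $u_k$ that $\sum_{j<k}|c_j|\le1/2$. Note that $c_k\ge1$. With $t_n=\nu_n^2/\lambda^2$, the damping factors are
\begin{equation}\label{eq:g}
g_n=\frac{G(t_n)}{G(t_0)},\qquad G(t)=\varphi(t)e^{-\tau t}\chi(t),
\end{equation}
where
\begin{equation}
\varphi(t)=\frac{t+u_*}{\prod_{j=1}^k(t+u_j)},\qquad
\chi(t)=\prod_{n\ge N}\frac{\cosh(\pi\nu_n/2\lambda)-\cosh(\pi\sqrt t/2)}{\cosh(\pi\nu_n/2\lambda)+\cosh(\pi\sqrt t/2)} .
\end{equation}
The cutoff $\chi$ is a Blaschke product that vanishes at $t_n$ for all $n\ge N$.

In the parabolic region $|\IM\sqrt t|\le1$ we have $\RE\cosh(\pi\sqrt t/2)\ge0$. Each factor of $\chi$ is therefore holomorphic there, has modulus at most one, and differs from one by at most $2|\cosh(\pi\sqrt t/2)|/\cosh(\pi\nu_n/2\lambda)$. Thus in this region
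\begin{equation}\label{eq:chi}
|\chi(t)|\le1,\qquad |\chi(t)-1|\le\eta\,e^{\pi|\RE\sqrt t|/2},\qquad
\eta=4\sum_{n\ge N}e^{-\pi\nu_n/2\lambda}\simeq\frac4{\ln N}.
\end{equation}
The value of $\lambda$ is chosen to make $\eta$ tend to zero. In particular, $G(t_0)>0$ for large $N$.

Since $\nu_n^+=\nu_{n+1}$, the operators $T$ and $T^+$ are $G(A/\lambda^2)$ and $G(A^+/\lambda^2)$ divided by $G(t_0)$. We must show that the minors of order $l$ of $G(B)$ are non-negative in two cases:
\begin{equation}\label{eq:cases}
B=A/\lambda^2,\quad l=1;\qquad\qquad B=A^+/\lambda^2,\quad 1\le l\le k .
\end{equation}
The argument is the same in both. Constants $C$ in this section do not depend on $N$.

\subsection{Compound operators}

For an operator $X$, let $X^{[l]}$ be its $l$th antisymmetric power, acting on functions of $x_1<\dots<x_l$. Its kernel is $\det[X(x_i,y_j)]$, and $(XY)^{[l]}=X^{[l]}Y^{[l]}$. The operator $F(B)^{[l]}$ is diagonal in a basis that does not depend on $F$. Its eigenvalues are $\prod_{i=1}^lF(z_i)$, where $z_1,\dots,z_l$ are distinct eigenvalues of $B$.

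We write $X\preceq Y$ if $Y-X$ preserves non-negative functions, and $|X|\preceq Y$ if $|Xf|\le Y|f|$ for all $f$. Let $R_u=(B+u)^{-1}$ and $H_\tau=e^{-\tau B}$. In both cases \eqref{eq:cases}, the following estimates hold for $\lambda\ge1$ and some $\delta\in(0,1)$ independent of $N$:
\begin{align}
&0\preceq R_v^{[l]}\preceq R_u^{[l]},&&0<u<v,\label{eq:R1}\\
&\bigl|R_{(1+is)^2}^{[l]}\bigr|\preceq C(1+|s|)^CR_1^{[l]},&&s\in\mathbb R,\label{eq:R2}\\
&0\preceq H_{\delta\tau}^{[l]}\preceq CH_\tau^{[l]}.\label{eq:H}
\end{align}
They are proved in \ref{app:res} and \ref{app:heat}.

\subsection{Effect of the cutoff}

Let $\psi$ be a fixed rational function with exactly $l$ finite poles, all simple, at $-a_1,\dots,-a_l\in(-1,0)$. We show that
\begin{equation}\label{eq:pert}
\Bigl|\bigl(\psi(B)H_\tau\chi(B)\bigr)^{[l]}-\bigl(\psi(B)H_\tau\bigr)^{[l]}\Bigr|
\preceq C\eta\,\bigl(R_{a_1}\cdots R_{a_l}H_\tau\bigr)^{[l]} .
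\end{equation}

Put $F(t)=\psi(t)e^{-(1-\delta)\tau t}$. Cauchy's formula in the region $|\IM\sqrt t|\le1$ gives a complex measure $\sigma$ such that
\begin{equation}\label{eq:cauchy}
F(z)(-z)^j=\int\frac{v^j}{z+v}\,d\sigma(v),\qquad z\ge0,\quad j=0,1,\dots .
\end{equation}
It consists of atoms at $a_1,\dots,a_l$ and of a density $O(e^{-cs^2})$, $c>0$, on the parabola $v=(1+is)^2$. It does not depend on $N$. For $F\chi$ the same formula holds with $\chi(-v)\,d\sigma(v)$.

Take the determinant of Eq.~\eqref{eq:cauchy} over $z=z_1,\dots,z_l$ and $j=0,\dots,l-1$. The Cauchy--Binet formula and the Cauchy determinant $\det[(z_i+v_j)^{-1}]=\Delta(\mathbf z)\Delta(\mathbf v)/\prod_{i,j}(z_i+v_j)$ give
\begin{equation}
\prod_{i=1}^lF(z_i)=\frac{(-1)^{l(l-1)/2}}{l!}\int\frac{\Delta(\mathbf v)^2}{\prod_{i,j}(z_i+v_j)}\,d\sigma(v_1)\cdots d\sigma(v_l).
\end{equation}
Comparing eigenvalues, we obtain
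\begin{equation}\label{eq:diff}
(F\chi)(B)^{[l]}-F(B)^{[l]}=\frac{(-1)^{l(l-1)/2}}{l!}\int\Delta(\mathbf v)^2\Bigl(\prod_j\chi(-v_j)-1\Bigr)R_{v_1}^{[l]}\cdots R_{v_l}^{[l]}\,d\sigma^{\otimes l}(\mathbf v).
\end{equation}

Because of the factor $\Delta(\mathbf v)^2$, no atom is used twice. Each $v_j=(1+is_j)^2$ on the parabola can therefore be assigned to a different unused atom $a_i$. By Eqs.~\eqref{eq:R1} and \eqref{eq:R2}, $|R_{v_j}^{[l]}|\preceq C(1+|s_j|)^CR_{a_i}^{[l]}$. By Eq.~\eqref{eq:chi}, the bracket in Eq.~\eqref{eq:diff} is at most $\eta\sum_je^{\pi|s_j|/2}$ in modulus, where $s_j=0$ at an atom. The Gaussian decay of $\sigma$ absorbs these factors, so the difference \eqref{eq:diff} is dominated by $C\eta(R_{a_1}\cdots R_{a_l})^{[l]}$. Multiplication by $H_{\delta\tau}^{[l]}$ and Eq.~\eqref{eq:H} give Eq.~\eqref{eq:pert}.

\subsection{Positivity of the minors}

The product $\prod_{i=1}^l(z_i+u)$ is a monic polynomial in $u$ of degree $l\le k$. Lagrange interpolation at $u_1,\dots,u_k$ gives
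\begin{equation}
\prod_{i=1}^l(z_i+u_*)=\sum_{j=1}^kc_j\prod_{i=1}^l(z_i+u_j)+\delta_{lk}c_*,\qquad c_*=\prod_{j=1}^k(u_*-u_j)>0,
\end{equation}
where $\delta_{lk}$ is the Kronecker symbol. With $E=\prod_iR_{u_i}$ and $E_j=\prod_{i\ne j}R_{u_i}$, this means that
\begin{equation}\label{eq:lagr}
\varphi(B)^{[l]}=\sum_{j=1}^kc_jE_j^{[l]}+\delta_{lk}c_*E^{[l]} .
\end{equation}
By Eq.~\eqref{eq:R1}, $0\preceq E_j^{[l]}\preceq E_k^{[l]}$. The choice of $u_*$ thus yields
\begin{equation}\label{eq:main}
\varphi(B)^{[l]}\succeq\tfrac12E_k^{[l]}+\delta_{lk}c_*E^{[l]} .
\end{equation}

For $l=k$ we apply Eq.~\eqref{eq:pert} with $\psi=\varphi$. Together with Eq.~\eqref{eq:main} it gives
\begin{equation}
G(B)^{[k]}\succeq(c_*-C\eta)(EH_\tau)^{[k]} .
\end{equation}
For $l<k$ we apply Eq.~\eqref{eq:pert} to $l$ of the $k-1$ resolvents in $E_j$ and multiply by the remaining ones. This shows that the cutoff changes $(E_jH_\tau)^{[l]}$ by an operator dominated by $C\eta(E_kH_\tau)^{[l]}$. Equations \eqref{eq:lagr} and \eqref{eq:main} then give
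\begin{equation}
G(B)^{[l]}\succeq\bigl(\tfrac12-C\eta\bigr)(E_kH_\tau)^{[l]} .
\end{equation}
For large $N$ all these operators preserve non-negative functions. Their kernels are continuous, hence non-negative. So the damping factors \eqref{eq:g} are faithful of order $m$ for all sufficiently large $N$.

\subsection{Resolution}

Since $\lambda^2(t_1-t_0)=\alpha+\beta+2$ and $\chi\to1$ uniformly in the disc $|t|\le1$, we have
\begin{equation}
\lambda^2Q=\frac{G(t_0)-G(t_1)}{G(t_0)(t_1-t_0)}\longrightarrow\sum_{j=1}^{m+1}\frac1{u_j}-\frac1{u_*}+\tau .
\end{equation}
The $u_j$ can be taken arbitrarily close to $1$, and $\tau$ arbitrarily small. Therefore $\limsup\lambda^2Q_m(N)\le m$, which is the upper bound in part (a) of the Theorem.

\section{Asymptotic behavior}
\label{sec:asymp}

We now consider an arbitrary sequence of kernels faithful of order $m$ with $Q\to0$. It suffices to prove the remaining assertions along a subsequence of every subsequence. By Section~\ref{sec:tp}, $K^+$ is $\TP_{m+1}$ for large $N$, and its minors of orders up to $m+1$ are not identically zero.

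\subsection{Asymptotics of the damping factors}

The measure $K^+(x,1)w^+(x)\,dx$ is non-negative, and the integral of $r_n^+$ against it is $g_{n+1}$. Since $g_1,g_2\to1$, its mass tends to one and concentrates at $x=1$. Put $x=\cos\theta$, and pass to a subsequence along which the distribution of $\lambda\theta$ converges vaguely to a measure $\varkappa$ on $[0,\infty)$. The mass of $\varkappa$ is at most one. We define the continuous damping function
\begin{equation}
g(t)=\int_0^\infty\mathcal J(tr)\,d\varkappa(r),\qquad \mathcal J(r)=\Gamma(\alpha+2)(2/r)^{\alpha+1}J_{\alpha+1}(r).
\end{equation}

The Mehler--Heine formula gives $r_n^+(\cos(r/n))\to\mathcal J(r)$ uniformly on bounded sets. Moreover, $|r_n^+(\cos\theta)|\le C(n\theta)^{-1/2}$ for $0<\theta\le\pi/2$ \cite[Theorems 8.1.1 and 7.32.2]{Szego}. For every fixed $\delta\in(0,1)$ it follows that, uniformly in the indicated ranges,
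\begin{align}
g_{n+1}&=g(n/\lambda)+o(1),&&\delta\lambda\le n\le\lambda/\delta,\label{eq:mid}\\
|g_{n+1}|&\le\varkappa\bigl([0,\sqrt\delta]\bigr)+C\delta^{1/4}+o(1),&&n\ge\lambda/\delta .\label{eq:high}
\end{align}
For the second bound, the integral is split at $\lambda\theta=\sqrt\delta$. We also note that $\varkappa(\{0\})=\lim_{t\to\infty}g(t)$.

Our aim is to show that $|g(t)|\le(1+t^2)^{-m}$. This is trivial if $\varkappa=0$, so we assume that $g(0)>0$.

\subsection{Asymptotics of the kernel}

Fix $\varepsilon>0$ and put $M=\lceil2\lambda^2/\varepsilon\rceil$. Let $\tilde K$ be the composition of $K^+$ on both sides with the Bernstein--Durrmeyer kernel of degree $M$ for the weight $w^+$. It has degree less than $N$ in each variable. By the Cauchy--Binet formula it is $\TP_{m+1}$, and $W_l[\tilde K]>0$ in the open square for $l\le m+1$. Its damping factors are $\tilde g_n=g_{n+1}(d_n^+)^2$. By Eq.~\eqref{eq:dn}, $(d_n^+)^2\le e^{-n(n-1)/M}$, and $(d_n^+)^2\to e^{-\varepsilon t^2}$ when $n/\lambda\to t$.

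Let $\phi_n(\theta)=(w^+(\cos\theta)\sin\theta)^{1/2}p_n^+(\cos\theta)$. On compact subsets of $(0,\pi)$, Darboux's formula \cite[Theorem 8.21.8]{Szego} reads
\begin{equation}
\phi_n(\theta)=\sqrt{2/\pi}\,\cos\bigl(\nu_{n+1}\theta-\tfrac{2\alpha+3}{4}\pi\bigr)+O\bigl((n+1)^{-1}\bigr).
\end{equation}
By the differential equation for $\phi_n$, the $i$th derivative of the remainder is $O((n+1)^{i-1})$. Consequently,
\begin{equation}\label{eq:bulk}
\frac1\lambda\sum_n\tilde g_n\,\phi_n\Bigl(\theta+\frac s\lambda\Bigr)\phi_n\Bigl(\theta+\frac{s'}\lambda\Bigr)\longrightarrow f_\varepsilon(s-s'),\qquad
f_\varepsilon(s)=\frac1\pi\int_0^\infty g(t)e^{-\varepsilon t^2}\cos(st)\,dt .
\end{equation}
The convergence holds with all derivatives in $s,s'$, uniformly for bounded $s,s'$ and $|\theta-\pi/2|\le\pi/4$. Indeed, the terms outside the range \eqref{eq:mid} contribute $O(\delta)$, and the remainders contribute $O(\ln\lambda/\lambda)$. A product of two cosines splits into two terms. The one with the difference of the angles gives a Riemann sum for $f_\varepsilon$. The one with their sum tends to zero, as one sees by approximating its coefficient by a step function of $n/\lambda$ and summing geometric series.

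The limit $f_\varepsilon(s-s')$ is $\TP_{m+1}$. The function $f_\varepsilon$ is even and non-negative, has integral $g(0)$, tends to zero at infinity, and has bounded derivatives of all orders. Its minors are not identically zero, as one sees from widely spaced points $y_i$ and $x_i=y_i+s$ with $f_\varepsilon(s)>0$. Finally, $f_\varepsilon$ is obtained from $f_{\varepsilon/2}$ by composition with a Gaussian on both sides. Writing $W_l[f](s)$ for the determinant $W_l$ of the kernel $f(x-y)$ at $x-y=s$, we obtain from the Cauchy--Binet formula
\begin{equation}\label{eq:Wpos}
W_l[f_\varepsilon](s)>0,\qquad 1\le l\le m+1 .
\end{equation}

\subsection{Restriction imposed by the degree}

The finite degree of the kernel enters through the inequality
\begin{equation}\label{eq:slow}
W_m[f_\varepsilon](s)\ge W_m[f_\varepsilon](0)\,e^{-ms},\qquad s\ge0 .
\end{equation}
Suppose that it fails. Then $W_m[f_\varepsilon](s_0)<W_m[f_\varepsilon](0)e^{-\Lambda s_0}$ for some $s_0>0$ and $\Lambda>m$. Write $W=W_m[\tilde K]$ and
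\begin{equation}
\varrho(\theta,\theta')=\frac{W(x,y)}{\sqrt{W(x,x)W(y,y)}},\qquad x=\cos\theta,\quad y=\cos\theta' .
\end{equation}
Changing the variable and multiplying the kernel by a positive function of each variable do not affect $\varrho$. By Eq.~\eqref{eq:bulk}, $\varrho(\theta,\theta+s/\lambda)\to W_m[f_\varepsilon](s)/W_m[f_\varepsilon](0)$. In the same range of $\theta$, the quantity $\lambda^{-m^2}W(x,x)$ is bounded above and away from zero.

Sylvester's identity gives $\partial_x\partial_y\ln W=W_{m+1}[\tilde K]W_{m-1}[\tilde K]/W^2>0$, so $W$ is itself $\TP_2$. Therefore
\begin{equation}
\varrho(\theta_1,\theta_3)\le\varrho(\theta_1,\theta_2)\,\varrho(\theta_2,\theta_3),\qquad\theta_1<\theta_2<\theta_3 .
\end{equation}
We apply this inequality repeatedly, in steps $s_0/\lambda$ starting from $\pi/2$. The trigonometric polynomial $P(\vartheta)=W(\sin\vartheta,0)/W(0,0)$ then satisfies
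\begin{equation}
P(0)=1,\qquad \ln|P(\vartheta)|\le C_0-\Lambda\lambda|\vartheta|\quad\text{for }|\vartheta|\le\pi/4,
\end{equation}
with $C_0\ge0$ independent of $N$. Its degree is at most $mN$. Since $|\tilde g_n|\le1$, we also have $|P|\le N^C$ on the real line.

For a bounded function of exponential type $mN$, one has \cite[Chapter 6]{Boas}
\begin{equation}
\ln|P(\zeta)|\le mN|\IM\zeta|+\frac{|\IM\zeta|}{\pi}\int_{-\infty}^\infty\frac{\ln|P(\vartheta)|}{|\vartheta-\zeta|^2}\,d\vartheta .
\end{equation}
On the circle $|\zeta|=1/\lambda$ we use
\begin{equation}
\int_{-\pi/4}^{\pi/4}\frac{|\vartheta|\,d\vartheta}{|\vartheta-\zeta|^2}\ge\int_{-\pi/4}^{\pi/4}\frac{|\vartheta|\,d\vartheta}{(|\vartheta|+1/\lambda)^2}=2\ln\lambda+O(1),\qquad \frac2\pi\lambda\ln\lambda\simeq N .
\end{equation}
This gives $\ln|P(\zeta)|\le C_0-(\Lambda-m-o(1))N|\IM\zeta|$. The mean of the left side over the circle is at least $\ln|P(0)|=0$. The mean of the right side tends to $-\infty$, because $N/\lambda\to\infty$. This contradiction proves Eq.~\eqref{eq:slow}.

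\subsection{Factorization of the limit}

Slow decay of $W_m$ forces the presence of $m$ exponential factors. The statement below is a finite-order counterpart of Schoenberg's factorization of P\'olya frequency functions~\cite{Schoenberg}.

Let $f$ be even and integrable, with bounded derivatives of all orders. Assume that $W_l[f]>0$ for $l\le m+1$ and that $W_m[f](s)\ge ce^{-\Lambda s}$ for $s\ge0$, with $c>0$. Starting from $f^{\langle0\rangle}=f$, define
\begin{equation}
\mu_j=-\lim_{s\to+\infty}\bigl(\ln f^{\langle j-1\rangle}\bigr)'(s),\qquad f^{\langle j\rangle}=(1-\mu_j^{-2}\partial_s^2)f^{\langle j-1\rangle}.
\end{equation}
We claim that these quantities are well defined for $j\le m$, and that
\begin{equation}\label{eq:fact}
\mu_j>0,\qquad \mu_1+\dots+\mu_m\le\Lambda,\qquad f^{\langle m\rangle}>0 .
\end{equation}

Since $W_2[f]>0$, the function $f$ is log-concave, so $\mu=\mu_1$ exists in $(0,\infty]$. For every $\mu'<\mu$ we have $f=O(e^{-\mu'|s|})$. By the Landau--Kolmogorov inequality, the same is true of all derivatives of $f$. Hence $W_m[f]=O(e^{-m\mu'|s|})$, and $\mu\le\Lambda/m$ is finite.

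Put $F(x,y)=e^{\mu(x+y)}f(x-y)$. This kernel is symmetric and $\TP_{m+1}$, and
\begin{equation}
F_{xy}=\mu^2e^{\mu(x+y)}f^{\langle1\rangle}(x-y),\qquad \lim_{y_0\to-\infty}\frac{F(x,y_0)}{F(0,y_0)}=1 .
\end{equation}
Let $l\le m$. Sending the first column of a minor of order $l+1$ to $-\infty$ gives
\begin{equation}
\det\bigl[1,F(x_i,y_1),\dots,F(x_i,y_l)\bigr]_{i=0}^l\ge0 .
\end{equation}
Letting the $x_i$ and the $y_j$ coalesce, we find $W_l[F_x]\ge0$. By symmetry, $W_l[F_y]\ge0$. The Desnanot--Jacobi identity
\begin{equation}
W_l[F]\,W_l[F_{xy}]=W_{l+1}[F]\,W_{l-1}[F_{xy}]+W_l[F_x]\,W_l[F_y]
\end{equation}
now shows that $W_l[F_{xy}]/W_{l+1}[F]$ is non-decreasing in $l$. At $l=0$ it equals $1/F$. After cancelling the exponentials, we obtain
\begin{equation}
\mu^{2l}\,W_l[f^{\langle1\rangle}]\ge\frac{W_{l+1}[f]}{f}>0,\qquad 1\le l\le m .
\end{equation}
For $m=1$ this proves the claim. For $m\ge2$ it shows that $f^{\langle1\rangle}$ satisfies the assumptions with $m-1$ in place of $m$ and $\Lambda-\mu'$ in place of $\Lambda$. Induction gives $\mu_2+\dots+\mu_m\le\Lambda-\mu'$, and Eq.~\eqref{eq:fact} follows as $\mu'\to\mu$.

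\subsection{The optimal damping function}

By Eqs.~\eqref{eq:Wpos} and \eqref{eq:slow}, the factorization applies to $f_\varepsilon$ with $\Lambda=m$. The function $h=f_\varepsilon^{\langle m\rangle}$ is even and positive, decays exponentially, and has integral $g(0)\le1$. Taking Fourier transforms, we find
\begin{equation}\label{eq:gfact}
g(t)e^{-\varepsilon t^2}=\prod_{j=1}^m\Bigl(1+\frac{t^2}{\mu_j^2}\Bigr)^{-1}\int_{-\infty}^\infty h(s)\cos(st)\,ds,\qquad\sum_{j=1}^m\mu_j\le m .
\end{equation}
The function $\mu\mapsto\ln(1+t^2/\mu^2)$ is convex and non-increasing. By Jensen's inequality the product is at most $(1+t^2)^{-m}$. Letting $\varepsilon\to0$, we arrive at
\begin{equation}\label{eq:env}
|g(t)|\le(1+t^2)^{-m}.
\end{equation}
In particular, $\varkappa(\{0\})=0$. Part (b) of the Theorem follows from Eqs.~\eqref{eq:mid}, \eqref{eq:high} and \eqref{eq:env}, with the bound $|g_n|\le1$ for $n\le\delta\lambda+1$, since $\delta$ is arbitrary.

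Now suppose that $\lambda^2Q\to q<\infty$. Equation~\eqref{eq:gQ} gives $1-g(t)\le qt^2$, so $g(0)=1$. Comparing the terms of order $t^2$ in Eq.~\eqref{eq:gfact}, we obtain
\begin{equation}\label{eq:var}
\sum_{j=1}^m\frac1{\mu_j^2}+\frac12\int_{-\infty}^\infty s^2h(s)\,ds\le q+\varepsilon .
\end{equation}
Under the constraint $\sum_j\mu_j\le m$, the first sum is at least $m$, with equality only for $\mu_1=\dots=\mu_m=1$. Hence $q\ge m$, which completes part (a).

If $q=m$, then Eq.~\eqref{eq:var} forces $\mu_j\to1$ and $\int s^2h\,ds\to0$ as $\varepsilon\to0$. By Eq.~\eqref{eq:gfact}, $g(t)=(1+t^2)^{-m}$. Part (c) follows from Eqs.~\eqref{eq:mid} and \eqref{eq:high}, with Eq.~\eqref{eq:gQ} for $n\le\delta\lambda+1$. The Theorem is proved.

\section{Special cases}
\label{sec:special}

For $m=0$ there is no logarithm. If $\alpha\ge\beta\ge-1/2$, then
\begin{equation}\label{eq:m0}
Q_0(N)\simeq\frac{j_{\alpha+1,1}^2}{(\alpha+2)N^2},
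\end{equation}
which is the formula of~\cite{RB} with $\alpha$ raised by one.

For the lower bound we may assume that $Q\to0$. Then $K^+/g_1$ is a non-negative normalized kernel. Its squared resolution is $(1-g_2/g_1)/(\alpha+\beta+4)$, which is at most $Q/g_1$ by Eq.~\eqref{eq:gQ} with $n=2$. The result of~\cite{RB} for $(\alpha+1,\beta+1)$ gives the bound.

For the upper bound, let $q(x)\ge0$ be the optimal polynomial of degree $N-2$ from \cite[Section 3]{RB} for the parameters $(\alpha+1,0)$. It satisfies $\int q(1-x)^{\alpha+1}dx=1$ and $\int q(1-x)^{\alpha+2}dx\simeq2j_{\alpha+1,1}^2/N^2$. Its explicit form also gives $\int_{-1}^{1-\delta}q\,dx=O(N^{-3})$ for fixed $\delta>0$. Take $K(x,1)$ proportional to $\int_{-1}^xq$. By Gasper's theorem~\cite{Gasper}, for $\alpha\ge\beta\ge-1/2$ a kernel is non-negative if its section at $y=1$ is. Hence $K\ge0$ and, by Eq.~\eqref{eq:plus}, $K^+\ge0$. Equation~\eqref{eq:edge} becomes
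\begin{equation}
2(\alpha+1)Q=\frac{\int q\,\omega_1\,dx}{\int q\,\omega_0\,dx},\qquad
\omega_i(x)=\int_x^1(1-y)^iw(y)\,dy\simeq\frac{2^\beta(1-x)^{\alpha+1+i}}{\alpha+1+i}\quad(x\to1),
\end{equation}
and Eq.~\eqref{eq:m0} follows.

For kernels faithful of every order, one has for all $\alpha,\beta>-1$ and all $N$
\begin{equation}\label{eq:minf}
Q_\infty(N)=\frac1{N+\alpha+\beta+1}.
\end{equation}
This is an analogue of the extremal property found in~\cite{BD}. The value is attained by $K=D_{N-1}$. Indeed, for $N\ge2$ Eq.~\eqref{eq:dn} shows that its $K^+$ is a positive multiple of the Bernstein--Durrmeyer kernel of degree $N-2$ for the weight $w^+$.

Conversely, let $P(x)=K(x,1)$. By Eq.~\eqref{eq:sign}, if $g_l=0$ then $K^+$ has rank less than $l$. So the non-zero damping factors form an initial segment. Suppose that $g_1\cdots g_{l-1}\ne0$. Integrate the minor of $K^+$ of order $l$ with $y_l=1$ against $\Delta(y_1,\dots,y_{l-1})\prod_jw^+(y_j)$. This shows that $\det[1,x_i,\dots,x_i^{l-2},P'(x_i)]$ has one sign, and hence so does $P^{(l)}$. Thus no derivative of $P$ changes sign on $[-1,1]$.

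Any non-negative polynomial $P$ of degree at most $M$ with this property satisfies $(1+x)P'\le MP$. This is trivial if $P'\le0$. Otherwise $P'/(1+x)^{M-1}$ is non-increasing by induction, and $P(x)\ge\int_{-1}^xP'\ge(1+x)P'(x)/M$. So $K(x,1)/(1+x)^{N-1}$ is non-increasing. Since $D_{N-1}(x,1)$ is proportional to $(1+x)^{N-1}$, Eq.~\eqref{eq:edge} gives Eq.~\eqref{eq:minf}.

\section{Examples}
\label{sec:examples}

For Legendre polynomials $w=1$, and faithfulness refers to the DOS itself. The DOS of the infinite square lattice, studied in~\cite{RB}, has a single van Hove peak and is an $L^1$ limit of smooth functions with one turning point. Any kernel faithful of order $1$ therefore reproduces it with at most one turning point. By the Theorem, the best such kernel has $Q\simeq4\ln^2N/(\pi^2N^2)$. Requiring faithfulness of every order would give $Q=1/(N+1)$.

A spectrum of $p$ distinct lines is a limit of densities with $2p-1$ turning points. With a kernel faithful of order $2p-1$, the function $\rho_{\textsc{kpm}}/w$ has at most $p$ interior maxima, however close the lines are and whatever their strengths.

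The inverse Fourier transform of the optimal damping function is the $m$-fold convolution of the two-sided exponential. It equals $e^{-|s|}/2$ for $m=1$ and $(1+|s|)e^{-|s|}/4$ for $m=2$. Here $s$ is the difference of the angles $\arccos x$, measured in units of $1/\lambda$.

\section{Conclusion}

The optimal damping that adds no turning points to $\rho/w$, for densities with at most $m$ of them, was determined to leading order for fixed $m\ge1$, fixed $\alpha,\beta>-1$ and $N\to\infty$. The squared resolution is asymptotic to $4m\ln^2N/(\pi^2N^2)$. Unlike the constant for non-negative kernels, this one does not depend on the edge exponents.

The optimal damping function $(1+t^2)^{-m}$ is unique. It also bounds the damping factors of every convergent faithful method, so the same kernel is asymptotically best for all of them simultaneously.

The results are asymptotic. The small parameter in the construction is $4/\ln N$, and no numerical value of $N$ was obtained beyond which the factors \eqref{eq:g} are faithful. Orders $m$ that grow with $N$, apart from the case \eqref{eq:minf}, and kernels that are not diagonal in the Jacobi basis were not treated.

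\appendix

\section{Minors of the resolvent}
\label{app:res}

Let $\alpha,\beta>-1$ and $l\ge1$ be arbitrary. Let $U_\zeta$ and $V_\zeta$ be the solutions of $(A+\zeta)f=0$ that are analytic and equal to one at $x=-1$ and $x=1$, respectively. The kernel of $(A+\zeta)^{-1}$ is $U_\zeta(\min(x,y))V_\zeta(\max(x,y))/\omega(\zeta)$, where $\omega=(1-x^2)w\,(U_\zeta'V_\zeta-U_\zeta V_\zeta')$.

For increasing tuples $\mathbf x,\mathbf y$ in $(-1,1)$, put $a_i=\min(x_i,y_i)$ and $b_i=\max(x_i,y_i)$. By the formula for the minors of a single-pair kernel~\cite{GK}, the minor $\Phi(\zeta)$ vanishes unless $b_i<a_{i+1}$ for all $i<l$. In that case
\begin{equation}
\Phi(\zeta)=\frac{U_\zeta(a_1)V_\zeta(b_l)}{\omega(\zeta)}\prod_{i=1}^{l-1}Y_\zeta(b_i,a_{i+1}),
\end{equation}
where $Y_\zeta(b,\cdot)$ is the solution with $Y=0$ and $(1-x^2)wY'=1$ at $b$.

All factors are entire functions of $\zeta$ of order $1/2$, and they are positive for $\zeta>0$. The zeros of $\omega$ are $-\nu_n^2$. The zeros of the numerator are the negatives of the eigenvalues of $A$ on the intervals $(-1,a_1)$, $(b_i,a_{i+1})$ and $(b_l,1)$, with Dirichlet conditions at the interior ends. Let $\xi(t)$ be the number of $\nu_n^2$ below $t$ minus the number of these eigenvalues below $t$. This is Krein's spectral shift function up to sign. Hadamard's factorization gives
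\begin{equation}\label{eq:shift}
\ln\Bigl|\frac{\Phi(\zeta)}{\Phi(\zeta_0)}\Bigr|=\RE\int_0^\infty\xi(t)\Bigl(\frac1{t+\zeta}-\frac1{t+\zeta_0}\Bigr)dt,\qquad\zeta_0>0 .
\end{equation}
By the min--max principle, $\xi\ge0$. Hence $\Phi$ is non-increasing on $(0,\infty)$, which is Eq.~\eqref{eq:R1}.

By Sturm's theorem, the number of eigenvalues below $\nu_n^2$ on each interval differs by at most one from the number of zeros of $p_n$ in that interval. The zeros of $p_n(\cos\theta)$ are $\theta_j=(j\pi+O(1))/n$, uniformly in $j$ and $n$ \cite[Theorem 8.9.1]{Szego}. Both counting functions are monotone, so
\begin{equation}
\xi(t)=c\sqrt t+O(1),\qquad t\ge0,
\end{equation}
with a real constant $c$ and an error bound depending only on $\alpha,\beta,l$.

Take $\zeta=\lambda^2(1+is)^2$ and $\zeta_0=\lambda^2$, with $s\ge0$ by symmetry. The term $c\sqrt t$ contributes $\pi c\RE(\sqrt{\zeta_0}-\sqrt\zeta)=0$ to Eq.~\eqref{eq:shift}. After the substitution $t=\lambda^2r^2$, the error term contributes at most
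\begin{equation}
C\int_0^\infty\frac{rs\sqrt{4+s^2}\,dr}{(1+r^2)\,|r-s+i|\,|r+s-i|}\le C\int_0^\infty\frac{(1+s)\,dr}{(1+r)(1+|r-s|)}\le C\ln(2+s).
\end{equation}
This proves Eq.~\eqref{eq:R2}.

\section{Minors of the heat kernel}
\label{app:heat}

The operator $(e^{-tA})^{[l]}$ preserves non-negative functions~\cite{KM}. This also follows from Eq.~\eqref{eq:R1}, since $e^{-tA}=\lim(1+tA/n)^{-n}$. It remains to prove that $(e^{-\delta tA})^{[l]}\preceq C(e^{-tA})^{[l]}$ for $0<t\le1$.

For $l=1$ and all $\alpha,\beta>-1$, the Jacobi heat kernel is bounded for $t\le1$ above and below by expressions
\begin{equation}
C\,\bigl(v_t(x)v_t(y)\bigr)^{-1/2}\exp\bigl(-c\,|\arccos x-\arccos y|^2/t\bigr),
\end{equation}
with different positive constants $C,c$ on the two sides \cite[Section 7]{CKP}. Here $v_t(x)$ is the $w$-measure of the ball of radius $\sqrt t$ in the angular distance, and this measure is doubling. For small $\delta$, the upper bound at time $\delta t$ is at most a constant times the lower bound at time $t$.

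For general $l$ we need only the operator $A^+$, so we may assume that $\alpha,\beta>0$. We follow the argument of Li and Yau~\cite{LY}. The function $\Delta(\mathbf x)$ is an eigenfunction of $(e^{-tA})^{[l]}$ with eigenvalue $e^{-t\mathcal E}$, where $\mathcal E=\sum_{n<l}\nu_n^2$. For a symmetric polynomial $f>0$ on $[-1,1]^l$, put
\begin{equation}
U(t,\cdot)=e^{t\mathcal E}\Delta^{-1}(e^{-tA})^{[l]}(\Delta f)\ge\min f>0 .
\end{equation}
This is a symmetric polynomial of bounded degree in $x_i=\cos\theta_i$, and thus a smooth function on the torus of the $\theta_i$. It satisfies $U_t=\mathcal LU$, where $\mathcal L=\nabla^2+\nabla\ln\Omega\cdot\nabla$ and
\begin{equation}
\Omega=\Delta^2\prod_i\Bigl|\sin\frac{\theta_i}2\Bigr|^{2\alpha+1}\Bigl|\cos\frac{\theta_i}2\Bigr|^{2\beta+1}=\mathrm{const}\cdot\prod_q|\sin L_q|^{c_q}.
\end{equation}
Here $c_q>0$, and the $L_q$ are the affine functions $\theta_i/2$, $(\theta_i+\pi)/2$ and $(\theta_i\pm\theta_j)/2$.

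Put $\Psi=\ln U$ and $Z=-\mathcal L\Psi=|\nabla\Psi|^2-\Psi_t$. Bochner's formula gives
\begin{equation}
Z_t=\mathcal LZ+2\nabla\Psi\cdot\nabla Z-2\|\Hess\Psi\|^2-2\sum_qc_q\frac{(\nabla L_q\cdot\nabla\Psi)^2}{\sin^2L_q}.
\end{equation}
By the Cauchy--Schwarz inequality, with $d=l+\sum_qc_q$,
\begin{equation}
Z_t\le\mathcal LZ+2\nabla\Psi\cdot\nabla Z-\frac2dZ^2 .
\end{equation}

The function $Z$ is smooth and is even with respect to every hyperplane $\sin L_q=0$. So the drift term $\cot L_q\,\nabla L_q\cdot\nabla Z$ extends continuously to that hyperplane, where it equals the second normal derivative of $Z$. Hence $\mathcal LZ\le0$ at every maximum of $Z$ on the torus. At a positive maximum of $tZ$ over the torus and a finite time interval, we obtain $0\le Z-2tZ^2/d$. Thus $tZ\le d/2$ everywhere.

It follows that $\Psi_t\ge-d/(2t)$ and $U(t/2,\cdot)\le2^{d/2}U(t,\cdot)$. The functions $\Delta f$ are dense in the cone of non-negative square-integrable functions on $x_1<\dots<x_l$. Therefore
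\begin{equation}
(e^{-tA/2})^{[l]}\preceq2^{d/2}e^{t\mathcal E/2}\,(e^{-tA})^{[l]},
\end{equation}
which is Eq.~\eqref{eq:H} with $\delta=1/2$.

\end{document}
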